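# An exponential separation from Markov chain Monte Carlo via greedy importance sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuurmans and Southey showed that importance sampling remains unbiased when each draw is followed by a greedy search, and found experimentally that this can beat standard MCMC methods. We ask how large the advantage can be when the target is a black box on $\{0,1\}^n$. With the original weights, a Markov chain of comparable cost keeps pace. With other weights on the same search paths, the advantage is $2^{\Omega(n)}$. We construct weights that are unbiased for every target, cost $O(n^2)$ expected evaluations, and have bounded variance on a certain family of targets. Every Markov kernel that preserves all targets is frozen on some member of this family, even if it makes exponentially many evaluations per step. The lower bound extends to approximately invariant kernels, parallel tempering, and importance samplers that can be run backward. A variant with worst-case polynomial running time has advantage $2^{\Omega(\sqrt n/\log n)}$.

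## 1 Introduction

Even approximate probabilistic inference is intractable in general [DL93], so no Monte Carlo method can be expected to be fast on every problem. What general-purpose methods offer is a correctness guarantee for every target, together with speed on favorable ones. The guarantee takes two forms. Importance samplers assign weights that are unbiased, and Markov chain (MCMC) methods make moves that leave the target invariant.

Schuurmans and Southey [SS00] proved that an importance sampler may search uphill from each draw and keep its guarantee, provided that certain auxiliary weights sum to one at every point. They gave one rule for choosing these weights, and reported better results than Gibbs sampling, Metropolis sampling and Hybrid Monte Carlo on small problems. They left an analytical comparison open.

Other work suggests that any such advantage should disappear once the Markov chain is designed with equal care. Ordinary importance sampling has a counterpart in the independence sampler [Liu96, DJKW24], and annealed importance sampling [Nea01] has one in tempered transitions [Nea96]. Sequential Monte Carlo [DDJ06], sampling along deterministic orbits [TJL+21], and recursive auxiliary-variable inference [LCM22] all come with invariant kernels [ADH10, TJL+21, LCM22]. Chains can also call an optimizer [TH01]. The familiar slow-mixing results concern particular chains [Jer92, WSH09]. We know of no published result that separates an unbiased sampler from all invariant kernels.

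In this paper we prove such a separation, and the sampler is greedy importance sampling itself. We keep its steepest ascent paths and change its auxiliary weights. The competing chain may be nonlocal and nonreversible, may use unlimited computation, and may be designed with our targets in mind. The gap is exponential in the number of variables. This is best possible up to the constant in the exponent, since $2^n$ evaluations suffice for exact sampling.

The idea is that invariance demands more than unbiasedness. A chain can leave a mode only as often as it enters it. So before leaving, it needs evidence that the mode can be found again, such as a starting point whose search leads there. An importance sampler only needs to know the total weight of such starting points. We assign starting points to modes by a function that is hard to invert, but whose preimages have known total weight.

Section 2 reviews greedy importance sampling and states the main result. Section 3 shows why the original weights cannot give a separation. Section 4 introduces the new weights and proves them unbiased, and Section 5 constructs targets on which they have bounded variance. Section 6 proves the lower bounds. Section 7 extends the method to worst-case running time. Two hash functions used along the way are constructed in the appendix.

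## 2 Greedy importance sampling

A *target* is a positive function $g$ on $X=\{0,1\}^n$. Write $g(A)=\sum_{x\in A}g(x)$, $Z=g(X)$ and $P=g/Z$. Algorithms learn about $g$ only by evaluating it at chosen points, and *cost* means the number of evaluations.

A *sampler* outputs a random weight function $w\ge0$ such that $\mathrm E\,w(x)=g(x)$ for every point and every target. Let
$$W=\sum_x w(x),\qquad V=\mathrm E\,W^2/Z^2 .$$
The quantity $V$ controls the error. Given $|f|\le1$, let $\bar F$ and $\bar W$ be the averages of $\sum_x f(x)w(x)/Z$ and $W/Z$ over $t$ independent runs. The estimate $\hat f=\bar F/\bar W$ (with $0/0=0$) does not require $Z$. It satisfies $|\hat f-\mathrm E_Pf|\le|1-\bar W|+|\bar F-\mathrm E_Pf|$, so its root mean squared error is at most $2\sqrt{V/t}$.

---

**Greedy importance sampling** (one block)

- Draw a starting point $x$ from a positive proposal $Q$.
- Repeatedly flip the bit that most increases $g$, breaking ties by a fixed rule. Stop when no flip increases $g$, or after $m-1$ steps.
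- Let $B_x$ be the set of points visited, including $x$.
- Set $w(x')=g(x')\,\alpha(x,x')/Q(x)$ for $x'\in B_x$, and $w=0$ elsewhere.

Figure 1: The procedure of [SS00]

---

Figure 1 shows greedy importance sampling. The search in [SS00] climbs $|f|g$, which equals $g$ when estimating $Z$ or the mean of a $\pm1$ variable. As shown there, the procedure is a sampler whenever the auxiliary weights $\alpha$ are nonnegative and satisfy
$$\sum_{x:\;x'\in B_x}\alpha(x,x')=1\qquad\text{for every }x'. \tag{1}$$
This holds for arbitrary blocks $B_x$, and both blocks and weights may depend on the target.

A *kernel* is a randomized algorithm that maps a point of $X$ to a new point, with transition matrix $M_g$ on target $g$. Its cost on $g$ is its expected cost when started from $x\sim P$. Its *defect* and its *move probability* are
$$\delta=\sup_g\max_{A\subseteq X}|(PM_g)(A)-P(A)|,\qquad \mu(g)=\sum_xP(x)\,(1-M_g(x,x)).$$
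Gibbs sampling, Metropolis–Hastings, mode jumping and tempered transitions all have $\delta=0$. The definition also covers chains with auxiliary variables that can be drawn given $x$, such as momenta. Drawing these variables and running several steps counts as one step of a kernel.

**Theorem 1** *There is a constant $c>0$ such that, for all large $n$, there are a proposal $Q$, a rule for the weights $\alpha$ in Figure 1, a family $\mathcal F$ of targets, and an integer $q\ge2^{cn}$ with the following properties.*

*(a) On every target the weights are nonnegative and satisfy (1), and a block has expected cost $O(n^2)$.*

*(b) On every target in $\mathcal F$, every block has $W\le9Z$. In particular $V\le9$.*

*(c) Every kernel with defect $\delta$ and cost at most $q$ throughout $\mathcal F$ has $\mu(g)\le3\delta+3/q$ for some $g\in\mathcal F$.*

Thus an invariant chain, started from an exact sample, fails to move at all in $\lfloor q/6\rfloor$ steps with probability at least $1/2$. On the same target, greedy importance sampling has error at most $6/\sqrt t$ after $t$ blocks.

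## 3 Retraceable weights

Constraint (1) makes $\alpha(\cdot,x')$ a distribution over starting points. The usual way to meet it is to take the output distribution of a procedure that runs backward from $x'$. We first show that this always leads to a good Markov chain.

Call a sampler *retraceable* if a second algorithm, given $x$, draws a number $\tilde W$ with
$$\mathrm E\,\psi(\tilde W)=\mathrm E[w(x)\psi(W)]/g(x)$$
for every bounded $\psi$ and every target. In Figure 1 it is enough to draw a starting point from $\alpha(\cdot,x)$ and recompute its block. The cost of a retraceable sampler is the expected cost of one forward run plus one backward run from $x\sim P$. Annealed importance sampling is retraceable when the reversals of its transitions can be simulated. Sequential Monte Carlo is retraceable when its backward kernels and its conditional version [ADH10] can be simulated.

The weights of [SS00] are retraceable too. They use a parameter $b$ and the sums $S_j=1+b+\dots+b^{j-1}$. Suppose the search from $x$ reaches $x'$ in $k$ steps, entering points with $b_1,\dots,b_k$ immediate predecessors. Then $\alpha(x,x')=S_m^{-1}\prod_{i}(b/b_i)$, multiplied by $S_{m-k}$ if $x$ has no predecessor. (The last index is printed as $m-k+2$ in [SS00], but (1) requires $m-k$.)

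Now walk backward from $x'$, in the manner of [Knu75]. After $j$ steps, stop if there is no predecessor. Otherwise stop with probability $1/S_{m-j}$, and else move to a uniformly chosen predecessor. Since $1-1/S_{m-j}=bS_{m-j-1}/S_{m-j}$, the walk reaches $x$ with probability $(S_{m-k}/S_m)\prod_i(b/b_i)$. It therefore stops there with probability $\alpha(x,x')$. Both directions cost $O(mn^2)$.

---

**Kernel from a retraceable sampler**

- From the current point $x$, draw $\tilde W$.
- Run the sampler independently to obtain $w'$, with total $W'$.
- Move to $x'$ with probability $w'(x')/(\tilde W+W')$. With the remaining probability stay at $x$.

Figure 2: Turning a sampler into a Markov chain

---

Figure 2 is a two-particle form of the standard conditional construction [ADH10].

**Proposition 1** *This kernel has defect zero and the same cost as the sampler. For every set $A$,*
$$\sum_{x\in A}P(x)M_g(x,A^c)\ \ge\ P(A)^2P(A^c)^2/V. \tag{2}$$
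*If $W\le CZ$ always, then $M_g(x,x')\ge P(x')/(2C)$ for all $x,x'$, so the chain mixes in $O(C)$ steps.*

**Proof** For $x\ne x'$ we have
$$g(x)M_g(x,x')=\mathrm E\,\frac{w(x)w'(x')}{W+W'},$$
and for $x=x'$ the left side is at least the right. The right side is symmetric, which gives invariance. Bounding its denominator by $2CZ$ gives the last claim. For (2), put $Y=w(A)w'(A^c)$. Then
$$\begin{aligned}
\mathrm E\,\frac{Y}{W+W'}&\ \ge\ \frac{(\mathrm E\,Y)^2}{\mathrm E[Y(W+W')]}&&\text{by Cauchy–Schwarz}\\
&\ \ge\ \frac{g(A)^2g(A^c)^2}{Z\,\mathrm E\,W^2}&&\text{by independence.}
\end{aligned}$$
Dividing by $Z$ gives (2). $\square$

To obtain a separation, then, we must satisfy (1) without being able to draw from $\alpha(\cdot,x')$.

## 4 One-way weights

Our weights use a hash function $\phi_G:\{0,1\}^a\to\{0,1\}^d$ and a correction factor $\rho_G:\{0,1\}^a\to[0,2]$. Both are computed by looking up bits in a table $G$ indexed by $\{0,1\}^a$. We call the inputs *seeds*, and require three properties, with parameters $T$ and $\ell$.

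- **Locality.** For every $G$, computing $\phi_G(u)$ takes at most $T$ lookups. Computing $\rho_G(u)$ takes at most $T$ lookups on average over $u$.
- **Balance.** For every $G$ and $s$, we have $\sum_{u:\,\phi_G(u)=s}\rho_G(u)=2^{a-d}$.
- **One-wayness.** Fix $s$ and let $G$ be uniformly random. An algorithm making at most $\ell$ lookups has probability at most $1/\ell$ of making all the lookups in the computation of $\phi_G(u)$ for some $u$ with $\phi_G(u)=s$.

For every large $n$, Lemma 1 in the appendix provides such a hash with
$$n=1+a+6d,\qquad T\le2n,\qquad \ell\le2^d, \tag{3}$$
and $\ell=2^{\Omega(n)}$. Set $q=\lfloor\ell^{1/4}\rfloor$, so that $q^2T\le\ell$ for large $n$.

Write points of $X$ as triples $(\iota,u,y)$ with $1$, $a$ and $6d$ bits. For $s\in\{0,1\}^d$ and $z\in\{0,1\}^{2d}$, define the *key* $\kappa(s,z)=(s,z,\bar s,\bar z)$, where a bar denotes complement. Every key has exactly $3d$ ones. We single out the *entrances* and the *candidates*
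$$e_u=(0,u,\mathbf 0),\qquad p_{s,z}=(1,\mathbf 0,\kappa(s,z)).$$
Any target determines a table: let $G(v)=1$ exactly when $g(1,v,\mathbf 0)<g(1,v,\mathbf 1)$. A lookup costs two evaluations.

Let $Q$ be the equal mixture of the uniform distribution on $X$ and the uniform distribution on the entrances. Let $m=n+1$, and use the weights in Figure 3.

---

**One-way weights**

- If $x$ is not a candidate, set $\alpha(x,x)=1$.
- For each candidate $p=p_{s,z}$, give every seed $u$ with $\phi_G(u)=s$ a share $2^{d-a}\rho_G(u)$.
- For these seeds, if $p\in B_{e_u}$, let $\alpha(e_u,p)$ be the share of $u$.
- Let $\alpha(p,p)$ be the sum of the remaining shares.
- Set all other weights to zero.

Figure 3: Auxiliary weights for Theorem 1

---

To prove Theorem 1(a), note that (1) is immediate at points other than candidates. At a candidate $p=p_{s,z}$ each share is used exactly once, so by balance
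$$\sum_{x:\;p\in B_x}\alpha(x,p)=2^{d-a}\sum_{u:\,\phi_G(u)=s}\rho_G(u)=1.$$

Every search costs $O(n^2)$. A start at an entrance also requires $\phi_G(u)$ and $\rho_G(u)$, at average cost $O(n)$. A start at a candidate can read the whole table and run the searches from all entrances, at cost $O(2^an^2)$. This happens with probability $2^{3d-n-1}\le2^{-a}$. Hence the expected cost is $O(n^2)$ on every target.

## 5 A family of targets

A member of $\mathcal F$ is specified by a table $G$ and, for each $s\in\{0,1\}^d$, a secret $z_s\in\{0,1\}^{2d}$ and a height $h_s\in[1,2]$. Put $\kappa_s=\kappa(s,z_s)$ and $\eta=8^{-n}$. Say that a point $(0,u,y)$ has *class* $\phi_G(u)$. Writing $|\cdot|$ for the number of ones, define $g$ as follows.

- **Ramps.** If $(0,u,y)$ has class $s$ and $y\le\kappa_s$ coordinatewise, its value is $(2+|y|)\eta$.
- **Ridges.** Ridge $s$ consists of the points $(1,u,\kappa_s)$ for *all* seeds $u$. Its *peak* $p_s=(1,\mathbf 0,\kappa_s)$ has value $h_s$. Its other points have value $(2n-|u|)\eta$.
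- **Table.** The points $(1,v,\mathbf 0)$ and $(1,v,\mathbf 1)$ have values $\eta/2$ and $\eta$, in the order that encodes $G(v)$.
- Every other point has value $\eta$.

A ridge looks the same above every seed, although only preimages of $s$ have a ramp leading onto it. This is what defeats a backward search.

We record three facts.

1. The points other than peaks have total value at most $2n\eta2^n\le2^{-n}$.
2. The sum $\sum_xg(x)^\beta$ does not depend on $G$ or the secrets, for any $\beta$. This is because all keys have the same number of ones.
3. Given the secrets and heights, an evaluation of $g$ can be simulated with at most $T$ lookups. At a point $(0,u,y)$ the simulation computes $\phi_G(u)$.

To prove Theorem 1(b), follow the search from an entrance $e_u$ of class $s$. Suppose it is at $(0,u,y)$ with $y\le\kappa_s$ and $y\ne\kappa_s$. Adding a missing bit of $\kappa_s$ increases $g$, and every other change to $y$ decreases it. Changing $u$ gives a value of at most $(2+|y|)\eta$. Changing the first bit gives at most $\eta$, since $y$ is not a key. So the search reaches $(0,u,\kappa_s)$, where the only improvement is to step onto ridge $s$. On the ridge, the only improvements clear bits of $u$. The search therefore ends at $p_s$, after at most $3d+1+a\le n$ steps, and meets no other candidate.

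It follows that $\alpha(p_s,p_s)=0$. A peak receives weight only from an entrance, and then
$$w(p_s)=\frac{h_s\,2^{d-a}\rho_G(u)}{Q(e_u)}\le\frac{4\cdot2^{d-a}}{2^{-a-1}}=8\cdot2^d\le8Z.$$
The only other point that can receive weight is the starting point, when it is not a peak. Its weight is at most $2n\eta2^{n+1}\le1/2$. Hence $W\le9Z$, and $\mathrm E\,W=Z$ gives $V\le9$.

## 6 Lower bounds

We now prove Theorem 1(c). The plan is to add a second copy of every peak, with no ramps leading to it. A kernel cannot tell a copy from an original, so it leaves both equally often. But it almost never enters a copy, and so it cannot afford to leave.

Fix any heights and let $\Lambda=\sum_sh_s$. Draw $g\in\mathcal F$ by choosing $G$ and the secrets uniformly. Choose further secrets $z'_s$ uniformly and independently. Obtain $g'$ from $g$ by placing a copy of ridge $s$ at the key $\kappa(s,z'_s)$, for every $s$. (If $z'_s=z_s$, the copy coincides with the original.) Let $p'_s$ be the peak of the copy, and let $H$ be the set of these peaks.

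We have $g'(H)=\Lambda$ and $g'(X)\le3\Lambda$. The points other than peaks still have total value at most $2^{-n}$. Applying the definition of defect to $g'$ gives
$$\Lambda-3\delta\Lambda\ \le\ \sum_sh_s\big[M_{g'}(p_s,H)+M_{g'}(p'_s,H)\big]+2^{-n}. \tag{4}$$

Call a run of the kernel *short* if it makes at most $q^2$ evaluations. Let $\tau_s$ be the probability that the run on $g$ from $p_s$ is not short, over both $g$ and the kernel's random bits. By the cost bound and Markov's inequality,
$$\sum_sh_s\tau_s\le Z/q. \tag{5}$$
A short run *touches* at most $q^2+2$ points: its start, its output, and the points it evaluates. Put $\varepsilon=(q^2+2)4^{-d}$. Below we compare runs on two targets using the same random bits. Such runs agree until they evaluate a point where the targets differ.

*Entering a copy.* The run on $g$ from $p_s$ is independent of the new secrets. A given point lies on one of the copies with probability at most $4^{-d}$. If the run is short and touches no copy, then it is also the run on $g'$, and it ends outside $H$. Therefore
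$$\mathrm E\,M_{g'}(p_s,H)\le\tau_s+\varepsilon. \tag{6}$$

*Leaving a copy.* Fix $s$, and let $\tilde g\in\mathcal F$ be the target obtained from $g$ by replacing the secret $z_s$ with $z'_s$. The pair $(\tilde g,p'_s)$ has the same distribution as $(g,p_s)$. The targets $\tilde g$ and $g'$ differ only in two places:

1. on the ridges with keys $\kappa(s,z_s)$ and $\kappa(t,z'_t)$ for $t\ne s$;
2. at points of class $s$.

Consider the run on $\tilde g$ from $p'_s$. It is independent of the secrets in item 1. So the probability that it is short and touches one of those ridges is at most $\varepsilon$. Its first $q^2$ evaluations can be simulated with $q^2T\le\ell$ lookups. By one-wayness, they include a point of class $s$ with probability at most $1/\ell$.

If the run is short and neither event occurs, it is also the run on $g'$. In that case it ends in $H$ only if it stays at $p'_s$. Therefore
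$$\mathrm E\,M_{g'}(p'_s,H)\le\mathrm E\,M_g(p_s,p_s)+\tau_s+\varepsilon+1/\ell. \tag{7}$$

Since $Z$ is not random and $Z\ge\Lambda\ge1$, we conclude that
$$\begin{aligned}
\mathrm E\,\mu(g)&\le\frac1Z\sum_sh_s\,\mathrm E[1-M_g(p_s,p_s)]+2^{-n}\\
&\le3\delta+\frac2Z\sum_sh_s\tau_s+2\varepsilon+\frac1\ell+2^{1-n}&&\text{by (4), (6) and (7)}\\
&\le3\delta+\frac3q&&\text{by (5) and }2^n\ge2^d\ge\ell\ge q^4.
\end{aligned}$$
Some $g\in\mathcal F$ satisfies this bound, which completes the proof of Theorem 1.

Being frozen matters even for a single marginal. Let $A$ be the event that the first bit of $y$ is $1$. It contains half of the peaks, so $1/4\le P(A)\le3/4$. A chain that has not moved estimates $P(A)$ with error at least $1/4$. The same event gives a lower bound for importance samplers.

**Corollary 1** *Every retraceable sampler with cost at most $q$ throughout $\mathcal F$ has $V\ge q/100$ on some $g\in\mathcal F$.*

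**Proof** Apply Theorem 1(c) to the kernel of Figure 2. By (2), $(3/16)^2/V\le\mu(g)\le3/q$. $\square$

In particular, no choice of proposal or of $b$, and no polynomial walk length, makes the original weights efficient throughout $\mathcal F$.

Parallel tempering needs a separate argument, because its extra replicas cannot in general be drawn given $x$. Fix $\beta_1,\dots,\beta_R\in[0,1]$, let $P_\beta\propto g^\beta$, and let $\Pi_g=P_{\beta_1}\times\dots\times P_{\beta_R}$. We allow arbitrary interactions between replicas. We also give the algorithm all $R$ normalizing constants, so the case $R=1$, $\beta_1=1$ covers chains that evaluate $P$ itself.

**Theorem 2** *Let $R\le q$. Suppose a transition algorithm on $X^R$ makes at most $q$ evaluations and leaves $\Pi_g$ invariant for every target. Then for some $g\in\mathcal F$, a stationary step changes the set of occupied ridges with probability at most $1/q$.*

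**Proof** Draw $g$ as before. Let $\mathrm{out}_s(g)$ be the probability that ridge $s$ is occupied before a stationary step and empty after it. By invariance, this equals the probability of the opposite change. So it suffices to bound $2\sum_s\mathrm E\,\mathrm{out}_s(g)$.

Obtain $g^s$ from $g$ by defining the ramps of class $s$ with $\kappa(s,\mathbf 0)$ in place of $\kappa_s$, leaving the ridges alone. This preserves all normalizing constants, and changes only points of class $s$. Hence $\mathrm{out}_s(g)\le\mathrm{out}_s(g^s)+\mathrm{bad}_s$. Here $\mathrm{bad}_s$ is the probability, on $g$, that ridge $s$ is initially occupied and some initial replica or evaluated point has class $s$.

To bound $\mathrm{bad}_s$, condition on replica $i$ lying on ridge $s$. The probability of this event does not depend on $G$ or the secrets. Each other replica can be drawn with at most $T$ lookups. Indeed, each set $\{(0,u,y):y\in\{0,1\}^{6d}\}$, each table pair, and each remaining point has known mass, so lookups are needed only after one of these has been chosen. The whole step can thus be simulated with $(R+q)T\le\ell$ lookups. One-wayness gives
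$$\sum_s\mathrm E\,\mathrm{bad}_s\le\sum_i\sum_sP_{\beta_i}(\text{ridge }s)/\ell\le R/\ell.$$

By invariance for $g^s$, the term $\mathrm{out}_s(g^s)$ equals the probability that ridge $s$ goes from empty to occupied. Let $g^\flat$ be $g^s$ with ridge $s$ lowered to the value $\eta$. It does not depend on $z_s$. Since $g^\flat\le g^s$, we have $\Pi_{g^s}\le\Pi_{g^\flat}$ on states where the ridge is empty. Start the algorithm from $\Pi_{g^\flat}$, answer its evaluations from $g^\flat$, supply the old normalizing constants, and allow it only $q$ evaluations. This run is independent of $z_s$, so it evaluates or outputs a point of ridge $s$ with probability at most $(q+R)4^{-d}$. Until it does so, it agrees with the run on $g^s$ from the same state. Hence $\mathrm E\,\mathrm{out}_s(g^s)\le(q+R)4^{-d}$.

Summing over $s$ gives $2\sum_s\mathrm E\,\mathrm{out}_s(g)\le2R/\ell+2(q+R)2^{-d}\le6q/\ell\le1/q$. $\square$

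## 7 Worst-case cost

The weights of Section 4 are cheap on average, but rare starting points require exponential work, and the hash is not explicit. Both drawbacks can be removed at some loss in the exponent.

**Theorem 3** *Theorems 1 and 2 and Corollary 1 also hold, with $q\ge2^{c\sqrt n/\log n}$, for an explicit sampler whose blocks are greedy paths with at most one added point. On every target, every block takes $O(n^2)$ evaluations and polynomially many arithmetic operations.*

**Proof** Use the hash of Lemma 2 in the appendix, for which $\rho_G\equiv1$. The only expensive weight left in Figure 3 is $\alpha(p,p)$, and we distribute its terms among separate starting points.

For each candidate $p=p_{s,z}$ and seed $u$, add $p$ to the block of $x=(1,u,\kappa(s,z))$. In place of the old rule for $\alpha(p,p)$, set $\alpha(x,p)=2^{d-a}$ if $\phi_G(u)=s$ and $p\notin B_{e_u}$, and $\alpha(x,p)=0$ otherwise. Each share is still used once, so (1) holds. A block now requires at most two searches and one hash.

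On $\mathcal F$ these new weights vanish when $p$ is a peak. Otherwise they contribute at most $\eta2^{n+1}\le1/2$ to $W$, so $W\le9Z$ still holds. The lower bounds used only (3), one-wayness, and the fact that $\ell$ grows faster than any polynomial in $n$. They apply unchanged. $\square$

## 8 Conclusions

The unbiasedness condition (1) of [SS00] is exponentially more powerful than the weighting scheme introduced to satisfy it. That scheme can be retraced, and can therefore be matched by a Markov chain. Other weights on the same paths beat every general-purpose invariant kernel and every retraceable sampler.

The result concerns black-box methods, each held to its own guarantee on all targets. On the auxiliary target $g'$, our sampler remains unbiased but is not efficient. The lower bound also does not apply to pseudo-marginal chains [AR09] that run our sampler and store its total weight in their state. Such a chain inherits the sampler's efficiency, and Corollary 1 shows that its stored weight cannot be cheaply redrawn from the current point.

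Two questions remain. One is whether worst-case polynomial cost is compatible with a separation of $2^{\Omega(n)}$. The other is whether weights that cannot be retraced are useful on naturally occurring graphical models, since our targets were built for the purpose.

## A Appendix

Both hashes look up table entries at addresses given by a list-recoverable code. This device, and the exposure argument used for one-wayness, come from [HIOS15, YZ22]. Extra seed bits that the hash ignores preserve all three properties. To obtain (3) for a given $n$, we therefore take the largest admissible parameter $k$ below and pad the seed.

**Lemma 1** *For large even $k$ there is a hash with $a=6k$, $d=k$, $T=17k$ and $\ell=2^{k/2}$.*

**Proof** Let $N=2^k$, so there are $N^6$ seeds. Read part of $G$ as 17 arrays $G_1,\dots,G_{17}$, each holding $N$ words of $k$ bits. Set
$$\phi_G(u)=\sigma(u)\oplus G_1[i_1(u)]\oplus\dots\oplus G_{17}[i_{17}(u)].$$
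Choose the offsets $\sigma(u)$ and addresses $i_j(u)$ independently and uniformly. We show that with high probability they have the two properties used below, and then fix them.

*Balance and locality.* Call a seed *special* if its first $k$ bits are zero. Let $n_0(s)$ and $n_1(s)$ count the special and the other preimages of $s$. For fixed $G$, their means are $N^4$ and $N^5-N^4$. By Hoeffding's inequality, each deviates by more than $N^4/3$ with probability at most $2e^{-2N^2/9}$. There are only $2^{17kN}$ settings of the arrays and $N$ values of $s$, so with high probability no such deviation occurs for any of them.

For a special seed with hash value $s$, put $\rho_G(u)=(N^5-n_1(s))/n_0(s)$, which lies in $[1/2,2]$. For other seeds put $\rho_G(u)=1$. Balance follows. Special seeds form a fraction $1/N$ of all seeds and need $17kN$ lookups, which gives locality.

*One-wayness.* The probability that some set of $\ell$ words contains at least 16 of the 17 words of each of $\ell$ different seeds is at most
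$$(17N)^\ell\,N^{6\ell}\,\big(17(\ell/N)^{16}\big)^\ell=(289/N)^\ell.$$
So we may assume there is no such set.

Let each lookup reveal a whole word, and call a seed *exposed* once 16 of its words have been read. Fewer than $\ell$ seeds are ever exposed. At the moment a seed becomes exposed, its last word is unread and uniform given the history. It is therefore a preimage of $s$ with conditional probability $1/N$. Summing over seeds, the expected number of exposed preimages is at most $\ell/N=1/\ell$. $\square$

The second hash uses folded Reed–Solomon codes, as in [YZ22]. Their balance and list recovery properties are also used together in [FGG+26]. The interpolation argument is that of [GR08], included to make the parameters checkable.

**Lemma 2** *For large $k$ there is a hash computable in polynomial time, with $\rho_G\equiv1$, $a=O(k^2\log^2k)$, $d=\Theta(k\log k)$, $T=3d/2$ and $\ell=\lfloor(10/9)^k\rfloor$.*

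**Proof** Let $v$ be the least positive integer with $\theta=2^v>180k^2v$. Let $\gamma$ generate the multiplicative group of $\mathbb F_\theta$. Put $r=6kv$ and $\Delta=20rk$. A seed is a polynomial $u$ over $\mathbb F_\theta$ of degree less than $\Delta$, so $a=\Delta v$.

Divide the values $u(\gamma^i)$, for $0\le i<30rk$, into $3r$ consecutive *symbols* of $10k$ values each. The evaluation points are distinct, since $30rk<\theta$. Write the $j$th symbol in binary as an address $i_j$ followed by a single bit $\sigma_j$. Set $t_j=G_j[i_j]\oplus\sigma_j$, where $G_1,\dots,G_{3r}$ are disjoint bit arrays in $G$. Define
$$\phi_G(u)=\big(t_{3j-2}\oplus t_{3j-1},\ \ t_{3j-1}\oplus t_{3j}\big)_{j=1}^{r}.$$
Thus $d=2r$ and $T=3r$.

*Balance.* A nonempty parity of the output bits is a nonempty parity of the $t_j$ that uses at most two from each triple. It involves at most $2r$ symbols, and hence at most $\Delta$ values of $u$. For a uniform seed these values are independent and uniform. The bits $\sigma_j$ then make the parity unbiased, whatever $G$ is. So $\phi_G(u)$ is exactly uniform.

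*One-wayness.* Call a seed *exposed* once $5r/2$ of its $3r$ table bits have been read. We claim that $\ell$ lookups expose at most $\theta^k$ seeds.

Each lookup matches two possible symbols in one position. Each such symbol has $9k+1$ windows of $k$ consecutive values. A window $(y_i,\dots,y_{i+k-1})$ beginning at evaluation point $\gamma^i$ gives a point $(\gamma^i,y_i,\dots,y_{i+k-1})\in\mathbb F_\theta^{k+1}$. In all there are fewer than $\ell\Delta$ points.

Consider polynomials $\Psi(\xi,Y_1,\dots,Y_k)$ of weighted degree less than $9k\Delta$, where $\xi$ has weight $1$ and each $Y_j$ has weight $\Delta$. They have $\Delta\binom{10k}{k+1}$ coefficients. Vanishing with multiplicity $8k$ at one point imposes $\binom{9k}{k+1}$ linear conditions. Since
$$\binom{10k}{k+1}\Big/\binom{9k}{k+1}\ge(10/9)^{k+1}\ge\ell,$$
some nonzero $\Psi$ vanishes with this multiplicity at all the points.

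If $u$ is exposed, then $\Psi(\xi,u(\xi),u(\gamma\xi),\dots,u(\gamma^{k-1}\xi))$ has degree less than $9k\Delta=180rk^2$. It has at least $8k(5r/2)(9k+1)>180rk^2$ zeros, counted with multiplicity. So it is identically zero.

The polynomial $E(\xi)=\xi^{\theta-1}-\gamma$ is irreducible. Indeed, a root satisfies $\xi^\theta=\gamma\xi$, and so has $\theta-1$ conjugates. After dividing $\Psi$ by a power of $E$, we may assume it is nonzero modulo $E$. In the field $\mathbb F_\theta[\xi]/(E)$ we have $u(\gamma^j\xi)=u^{\theta^j}$, and distinct seeds remain distinct. Every exposed seed is therefore a root of $\Psi(\xi,Y,Y^\theta,\dots,Y^{\theta^{k-1}})$. Each $Y_j$ has degree less than $9k<\theta$ in $\Psi$, so this polynomial in $Y$ is nonzero and has degree less than $\theta^k$. This proves the claim.

At the moment a seed becomes exposed, $r/2$ of its table bits are unread, independent and uniform. In a triple with $j$ unread bits, the two output bits take a prescribed value with probability at most $2^{-\min(j,2)}\le2^{-2j/3}$. The seed is thus a preimage of $s$ with conditional probability at most $2^{-r/3}=\theta^{-2k}$. The expected number of exposed preimages is at most $\theta^{-k}\le1/\ell$. $\square$

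## References

[ADH10] C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. Royal Statistical Society B*, 2010.

[AR09] C. Andrieu and G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 2009.

[DDJ06] P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *J. Royal Statistical Society B*, 2006.

[DJKW24] G. Deligiannidis, P. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

[DL93] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 1993.

[FGG+26] N. Fleming, M. Göös, Z. Guan et al. TFNP in the random oracle model. arXiv:2611.05308.

[GR08] V. Guruswami and A. Rudra. Explicit codes achieving list decoding capacity. *IEEE Trans. Information Theory*, 2008.

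[HIOS15] I. Haitner, Y. Ishai, E. Omri and R. Shaltiel. Parallel hashing via list recoverability. *CRYPTO*, 2015.

[Jer92] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures and Algorithms*, 1992.

[Knu75] D. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 1975.

[LCM22] A. Lew, M. Cusumano-Towner and V. Mansinghka. Recursive Monte Carlo and variational inference with auxiliary variables. *UAI*, 2022.

[Liu96] J. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 1996.

[Nea96] R. Neal. Sampling from multimodal distributions using tempered transitions. *Statistics and Computing*, 1996.

[Nea01] R. Neal. Annealed importance sampling. *Statistics and Computing*, 2001.

[SS00] D. Schuurmans and F. Southey. Monte Carlo inference via greedy importance sampling. *UAI*, 2000. arXiv:1301.3890.

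[TH01] H. Tjelmeland and B. Hegstad. Mode jumping proposals in MCMC. *Scandinavian J. Statistics*, 2001.

[TJL+21] A. Thin, Y. Janati, S. Le Corff et al. NEO: Non equilibrium sampling on the orbit of a deterministic transform. arXiv:2103.10943.

[WSH09] D. Woodard, S. Schmidler and M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electronic J. Probability*, 2009.

[YZ22] T. Yamakawa and M. Zhandry. Verifiable quantum advantage without structure. arXiv:2204.02063.
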